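# When Does a Linear Inverse Problem Have a Regularizing Prior?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear inverse problem with operator $K$ and Gaussian noise whose covariance $\Sigma$ is injective and trace-class. A prior is *regularizing* if its posterior mean is continuous in the data. Florens and Simoni gave a sufficient condition for Gaussian priors, and we determine how far it can be weakened. The answer depends on the subspace $\mathcal S$ of all $x$ such that $Kx$ lies in the range of $\Sigma$. Any prior whose posterior mean or posterior distribution is continuous at even one point is carried by a translate of $\overline{\mathcal S}$. We show that $\mathcal S=\{0\}$ in a Gaussian instrumental regression model, in a drift model with nowhere differentiable volatility, and after a generic perturbation of $\Sigma$ in any mildly ill-posed model. In these cases only point masses are regularizing. Conversely, if the model is mildly ill-posed and $\mathcal S$ is dense, every Sobolev ellipsoid admits a fixed regularizing prior with the minimax rate. For compact $K$, a Gaussian prior is regularizing exactly when its covariance maps into $\mathcal S$. Finally, for diagonal operators with power-law spectra, the empirical Bayes estimator of Florens and Simoni is unbounded on every ball of the data space. Any hyperprior that repairs this and does not depend on the noise level loses the minimax rate, although a different prior is both regularizing and adaptive.

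**Key words:** Bayesian inverse problems, continuity of the posterior, operator ranges, empirical Bayes, lower bounds

**JEL code:** C11, C13, C14

## 1 Introduction

The purpose of regularization is to replace a discontinuous inverse by a map that depends continuously on the data. A prior distribution is commonly expected to do this. This paper asks when it can, if the observation is itself a function.

Let $\mathcal X$ and $\mathcal Y$ be real, separable, infinite-dimensional Hilbert spaces. We observe

$$y=Kx+U,\qquad U\sim\mathcal N(0,\delta\Sigma),\qquad\delta>0,\tag{1}$$

where $K:\mathcal X\to\mathcal Y$ is bounded and $\Sigma$ is positive, injective and trace-class. Both operators are known. Under a Gaussian prior the posterior mean is in general only a measurable linear transformation of $y$ (Mandelbaum, 1984), which led Florens and Simoni (2012) to regularize the posterior itself.

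Florens and Simoni (2013), hereafter FS, showed that some priors need no such correction. If $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$, the prior $\mathcal N(x_0,\frac\delta\alpha\Omega_0)$ has a continuous posterior mean provided that

$$\mathcal R(K\Omega_0^{1/2})\subset\mathcal R(\Sigma).\tag{2}$$

They also derived rates of contraction and proposed an empirical Bayes choice of $\alpha$. Condition (2) appears to ask only for a sufficiently smooth prior. The following two models will show that it asks for more.

**Example 1** (Instrumental variable regression). Let the regressor $Z$ and the instrument $W$ take values in $[0,1]$, and let $W$ have a bounded positive density $f$. Assume that $\mathcal Tx=\mathbf E(x(Z)\mid W=\cdot)$ is bounded and injective on $L^2[0,1]$. FS smooth the moment condition with an integral operator $\Lambda$. Their Gaussian limit model is (1) with

$$K=\Lambda M_f\mathcal T,\qquad\Sigma=\sigma^2\Lambda M_f\Lambda^*,$$

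where $M_f$ is multiplication by $f$. We give $\Lambda$ the kernel $e^{wv}$. $\square$

**Example 2** (Slope of a drift). Let $\sigma$ be a known, positive, continuous volatility path on $[0,1]$, and let $Vx(t)=\int_0^tx$. For a Brownian motion $\mathbb W$ we observe

$$y(t)=\int_0^tVx(u)\,du+\sqrt\delta\int_0^t\sigma(u)\,d\mathbb W(u).$$

This is (1) on $L^2[0,1]$ with $K=V^2$ and $\Sigma=VM_{\sigma^2}V^*$. $\square$

General theorems on continuity of the posterior deduce it from continuity of the likelihood in the data, see Stuart (2010), Lasanen (2012) and Latz (2020). In particular, Latz shows that every prior has a continuous posterior when the data are finite-dimensional and the noise is non-degenerate Gaussian. For jointly Gaussian laws, continuity amounts to boundedness of the regression operator, see LaGatta (2013) and Klebanov *et al.* (2021). Particular joint laws with discontinuous conditional distributions appear in Crisan *et al.* (2013) and Ackerman *et al.* (2019). We know of no earlier result that decides, for a given model (1), whether any prior gives a continuous posterior.

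Rates of contraction and adaptation in inverse problems have been studied by, among others, Agapiou *et al.* (2013), Knapik and Salomond (2018), Gugushvili *et al.* (2020) and Giordano and Szabó (2026). Szabó *et al.* (2013) analyze empirical Bayes scaling, and Gao and Zhou (2016) obtain adaptation without logarithmic loss in direct problems. Our concern is what can be achieved when the estimator must also be continuous.

**Our contribution.** Put

$$\mathcal S=\{x\in\mathcal X:\ Kx\in\mathcal R(\Sigma)\},$$

so that (2) reads $\mathcal R(\Omega_0^{1/2})\subset\mathcal S$.

The first contribution is a lower bound for all priors (Theorem 1). On every ball of the data space, however small, the values of the posterior mean have radius at least that of the prior's support modulo $\overline{\mathcal S}$. If $\mathcal S=\{0\}$, only point masses are regularizing. This occurs in Example 1 when the instrument has no effect on some interval, and in Example 2 when $\sigma$ is nowhere differentiable. It is also the generic situation among mildly ill-posed models (Proposition 1).

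The second contribution consists of matching positive results. For compact $K$ and Gaussian priors, the exact condition is $\mathcal R(\Omega_0)\subset\mathcal S$ (Theorem 2). In a mildly ill-posed model, a regularizing prior that is minimax on a given ellipsoid exists if and only if $\mathcal S$ is dense. If $\mathcal S$ contains the basis that defines the ellipsoids, one regularizing prior is minimax on all of them (Theorem 3).

The third contribution concerns the data-driven choice of $\alpha$ for diagonal operators with power-law spectra (Theorem 4). With the hyperprior of FS, the resulting estimator is unbounded on every ball, even under (2). Any hyperprior that avoids this and does not depend on $\delta$ gives a polynomially slower rate than the minimax one. Our bound on that rate is attained when (2) holds and the smoothness of the truth is at most the exponent $s$ of the prior.

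Section 2 sets out the model. Section 3 contains the general results and the examples, and Section 4 treats the selection of $\alpha$. Section 5 concludes. Proofs are collected in the Appendix.

## 2 The Model

Let $P^x=\mathcal N(Kx,\delta\Sigma)$, with expectation $\mathbf E_x$. Since $\Sigma$ is injective, $P^x$ charges every non-empty open set. We use this fact and the Cameron–Martin formula as in Bogachev (1998).

### 2.1 Notation

The range of an operator is written $\mathcal R(\cdot)$. Given an orthonormal basis $(\psi_j)$ of $\mathcal X$, put $x_j=\langle x,\psi_j\rangle$ and

$$\|x\|_t^2=\sum_jj^{2t}x_j^2,\qquad\mathcal X_\beta(\Gamma)=\{x:\|x\|_\beta^2\le\Gamma\},\qquad x_{>N}=\sum_{j>N}x_j\psi_j .$$

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constants. The true parameter is $x_*$.

### 2.2 Prior measure and main assumptions

A prior is any Borel probability $\mu$ on $\mathcal X$. We write $\mu^y$ for the posterior and, when $\int\|x\|\,d\mu<\infty$, $m(y)$ for its mean. "Almost every $y$" refers to the marginal law $\int P^x\mu(dx)$.

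**Definition 1.** *A prior with finite first moment is* regularizing *at level $\delta$ if $m$ has a version that is continuous on $\mathcal Y$. An estimator is* nowhere bounded *if it is essentially unbounded on every non-empty open subset of $\mathcal Y$.*

The following assumptions are numbered as in FS. Each is used only where it is stated.

**Assumption A.1.** $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$.

Under A.1, the operator $T=\Sigma^{-1/2}K$ is bounded, $K$ is compact, and all the $P^x$ are equivalent.

**Assumption A.2.** *For some $a>0$, $\|Tx\|\asymp\|x\|_{-a}$ on $\mathcal X$.*

This is the case of their A.2 in which the operator $L$ generating the Hilbert scale has eigenvalues of order $j$. We call a model satisfying A.1 and A.2 *mildly ill-posed*. Its minimax squared error on $\mathcal X_\beta(\Gamma)$ is of order $\delta^{2\beta/(2\beta+2a+1)}$, see Cavalier (2008).

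**Assumption A.3.** $\mathcal R(\Omega_0^{1/2})\subset\mathcal S$.

## 3 Main results

The first theorem needs none of A.1–A.3.

**Theorem 1.** *Let $\mu$ be any prior and $\delta>0$. Let $O\subset\mathcal Y$ be non-empty and open, and let $B\subset\mathcal X$ be the closed ball with centre $c$ and radius $r$. Suppose that one of the following holds:*

*(a) $\mu$ has a finite first moment and $m(y)\in B$ for almost every $y\in O$;*

*(b) for some $\eta>0$, $\mu^y(B)\ge\eta$ for almost every $y\in O$.*

*Then $\operatorname{dist}(x-c,\mathcal S)\le r$ for $\mu$-almost every $x$.*

When $\mathcal S=\{0\}$ the bound is exact, because $m(y)$ lies in every closed ball that carries $\mu$.

**Corollary 1.** *(i) If a version of $m$ is continuous at one point, or a version of $y\mapsto\mu^y$ is weakly continuous at one point, then $\mu$ is carried by a translate of $\overline{\mathcal S}$.*

*(ii) If $\mathcal S$ is not dense, every prior with full support and finite first moment has a nowhere bounded posterior mean.*

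**Remark 3.1.** Discretization does not remove the difficulty. Let $m_k$ be the posterior mean given the first $k$ coordinates of $y$ in an orthonormal basis. By martingale convergence, $m_k\to m$ almost everywhere. If the $m_k$ are equicontinuous at some point, then (a) holds with arbitrarily small $r$, and $\mu$ is again carried by a translate of $\overline{\mathcal S}$. $\square$

The extreme case $\mathcal S=\{0\}$ is typical. Let $\mathcal H$ be the open unit ball of the space of self-adjoint Hilbert–Schmidt operators on $\mathcal Y$. For $H\in\mathcal H$ put $\Sigma_H=\Sigma^{1/2}(I+H)\Sigma^{1/2}$. This covariance lies between $(1-\|H\|)\Sigma$ and $(1+\|H\|)\Sigma$, so it preserves A.1, A.2 and the minimax rates.

**Proposition 1.** *Under A.1 and A.2, the model $(K,\Sigma_H)$ has $\mathcal S=\{0\}$ for all $H$ in a dense $G_\delta$ subset of $\mathcal H$.*

This is a variant of von Neumann's theorem on operator ranges with trivial intersection, see Fillmore and Williams (1971).

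For Gaussian priors, the exponent $1/2$ in A.3 can be raised to $1$ and no further.

**Theorem 2.** *Let $K$ be compact, let $\Omega_0$ be positive and trace-class, and let $\alpha,\delta>0$. The prior $\mathcal N(x_0,\frac\delta\alpha\Omega_0)$ is regularizing if and only if $\mathcal R(\Omega_0)\subset\mathcal S$. In that case $C=\Sigma^{-1}K\Omega_0$ is bounded and*

$$m(y)=x_0+C^*(\alpha I+KC^*)^{-1}(y-Kx_0).$$

*Otherwise $m$ is nowhere bounded.*

The known Gaussian criterion involves the marginal covariance of $y$, and hence $\alpha$. Theorem 2 eliminates this dependence. Compactness is essential for that.

**Proposition 2.** *Let $\mathcal X=\mathcal Y$ and $K=I$. For every open $\mathcal A\subset(0,\infty)$ there are injective trace-class covariances $\Sigma$ and $\Omega_0$ such that $\mathcal N(0,\frac\delta\alpha\Omega_0)$ is regularizing exactly when $\alpha\in\mathcal A$.*

For instance, with $\alpha=\delta=1/n$, a fixed Gaussian prior can be regularizing exactly when $n$ is prime.

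### 3.1 Asymptotic analysis

We now show that the obstruction of Theorem 1 is the only one, even when a minimax rate is required.

**Theorem 3.** *Let A.1 and A.2 hold.*

*(i) If $\mathcal S$ is not dense, then for all $\beta,\Gamma>0$ there is $c>0$ with the following property. At every $\delta$, every regularizing prior satisfies $\sup_{x_*\in\mathcal X_\beta(\Gamma)}\mathbf E_{x_*}\|m(y)-x_*\|^2\ge c$.*

*(ii) If $\mathcal S$ is dense, then for all $\beta,\Gamma>0$ there is a prior, not depending on $\delta$, that is regularizing at every $\delta$ and satisfies, as $\delta\to0$,*

$$\sup_{x_*\in\mathcal X_\beta(\Gamma)}\mathbf E_{x_*}\int\|x-x_*\|^2\,\mu^y(dx)=\mathcal O\big(\delta^{2\beta/(2\beta+2a+1)}\big).\tag{3}$$

*(iii) If $\psi_j\in\mathcal S$ for every $j$, a single such prior satisfies (3) for all $\beta,\Gamma>0$.*

Bound (3) controls both the risk of the posterior mean and the rate of contraction. The hypothesis of (iii) holds whenever A.3 holds for some $\Omega_0=L^{-2s}$, and the conclusion places no upper limit on $\beta$.

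The priors are built from sums of independent, finitely supported vectors in $\mathcal S$. A small change in $y$ may completely change the posterior of a remote term, but such terms are small in norm. In (ii), the elements of $\mathcal S$ may all be rough in ways that the data detect very late. We therefore multiply the prior by a continuous density that vanishes at points which are much closer to the ellipsoid in $\|\cdot\|_{-a}$ than their distance in $\|\cdot\|$ would suggest.

### 3.2 Examples 1 and 2 (continued)

**Example 1.** Suppose that the law of $Z$ given $W=w$ is the same for all $w$ in some interval, as happens when the effect of the instrument is capped. One such design has $W$ uniform and $Z=\min(2W,1)+\varepsilon$ modulo $1$. Here $\varepsilon$ is independent of $W$ and has a bounded density with no vanishing Fourier coefficient, which makes $\mathcal T$ injective.

Let $Kx=\Sigma u$. Since $\Lambda$ and $M_f$ are injective,

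$$\mathcal Tx(w)=\sigma^2\int_0^1e^{wv}u(v)\,dv .$$

The right side is an entire function of $w$. It is constant on an interval and tends to $0$ as $w\to-\infty$, so it vanishes. Hence $x=0$, and $\mathcal S=\{0\}$.

FS indicate that A.3 can be secured in the limit model by a suitable choice of $\Omega_0$. For this kernel and these designs it fails for every $\Omega_0\neq0$, and non-Gaussian priors do not help. $\square$

**Example 2.** Here $\|Tx\|=\|Vx/\sigma\|\asymp\|Vx\|$, so A.1 and A.2 hold with $a=1$ in the singular basis of $V$. The equation $Kx=\Sigma u$ reads $Vx=\sigma^2V^*u$. If $x\ne0$, then $Vx$ has no zero on some interval, and there $\sigma^{-2}=V^*u/Vx$ is locally absolutely continuous. Thus $\mathcal S=\{0\}$ whenever $\sigma$ is nowhere differentiable, for instance when it is a typical path of a geometric Brownian motion. $\square$

## 4 Operators with geometric spectra: adaptive selection of $\alpha$

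**Assumption C.** *For an orthonormal basis $(\varphi_j)$ of $\mathcal Y$,*

$$K\psi_j=j^{-a_0}\varphi_j,\qquad\Sigma\varphi_j=j^{-c_0}\varphi_j,\qquad\Omega_0\psi_j=j^{-2s}\psi_j,$$

*where $c_0>1$, $s>1/2$ and $a=a_0-c_0/2>0$.*

Then A.1 and A.2 hold, and Theorem 3(iii) applies. Put $p=2(a+s)$. The condition of Theorem 2 is $p\ge a_0$, while A.3 is $p\ge c_0$.

Take $x_0=0$ and parametrize $\alpha=N^{-p}$, with $N>0$. Define

$$y_j=\langle y,\varphi_j\rangle,\qquad\zeta_j=\frac{j^{c_0/2}y_j}{\sqrt\delta},\qquad\phi_j(N)=\frac1{1+(j/N)^p}.$$

Given $\alpha$, the posterior mean is $\hat x_N=\sum_j\phi_j(N)j^{a_0}y_j\psi_j$. The log marginal likelihood relative to $P^0$ is

$$\ell_y(N)=\tfrac12\sum_j\phi_j(N)\zeta_j^2-\tfrac12\Delta(N),\qquad\Delta(N)=\sum_j\log\big(1+(N/j)^p\big).$$

Let $\nu$ be a hyperprior on $\alpha$. We consider two ways of forming a probability $\rho_y$ on $N$.

- **Empirical Bayes (EB).** Here $\nu$ is a density, and $\rho_y$ is the point mass at a measurably chosen maximizer of $\nu(\alpha)e^{\ell_y(N)}$. This is definition (17) of FS. We assume that a finite maximum is attained almost surely, as it is for their gamma hyperprior.
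- **Hierarchical Bayes (HB).** Here $\nu$ is any probability, and $\rho_y\propto e^{\ell_y}\nu$.

In both cases the estimator is

$$\hat x(y)=\sum_j\bar\phi_j(y)\,j^{a_0}y_j\psi_j,\qquad\bar\phi_j(y)=\int\phi_j\,d\rho_y,$$

with norm $+\infty$ if the series diverges. Null sets in this section are those of $P^0$. Let $\bar\nu(J)$ be the supremum of $\nu$ over $\{J\le N\le2J\}$ for EB, and the $\nu$-mass of that set for HB.

**Theorem 4.** *Let C hold.*

*(i) If $\nu$ is not a point mass and the HB estimator has a continuous version at some $\delta$, then A.3 holds.*

*(ii) If the EB or HB estimator is essentially bounded on a non-empty open set at some $\delta$, then for some $c>0$ and all large integers $J$,*

$$\bar\nu(J)\le\exp(-cJ^{c_0}).\tag{4}$$

*In particular, with a gamma hyperprior both estimators are nowhere bounded at every $\delta$, whether or not A.3 holds.*

*(iii) If $\nu$ satisfies (4) and does not depend on $\delta$, then for all $\beta,\Gamma>0$ there is $c'>0$ such that, as $\delta\to0$,*

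$$\sup_{x_*\in\mathcal X_\beta(\Gamma)}P^{x_*}\Big(\|\hat x-x_*\|\ge c'\delta^{\beta/(2\beta+2a_0)}\Big)\to1 .$$

*(iv) Let A.3 hold and let $\nu(\alpha)\propto\exp(-\alpha^{-c_0/p}-\alpha)$. At every $\delta$, the HB estimator is continuous and the EB estimator is locally bounded. For $0<\beta\le s$, both satisfy $\|\hat x-x_*\|=\mathcal O_P(\delta^{\beta/(2\beta+2a_0)})$ uniformly on $\mathcal X_\beta(\Gamma)$.*

Part (i) identifies the role of A.3. It is stronger than necessary for fixed $\alpha$, but it is necessary once $\alpha$ has a non-degenerate prior.

Since $2a_0=2a+c_0>2a+1$, the rate in (iii) is slower than the minimax rate for every $\beta$. It is the classical rate for deterministic noise of norm $\sqrt\delta$. Within this family of procedures, stability therefore costs the whole reduction in ill-posedness that comes from knowing $\Sigma$.

**Remark 4.1.** FS do not claim that their plug-in estimator is continuous. Theorem 4 shows that their continuity result does not extend to it. Part (iii) does not apply to hyperpriors on $\alpha$ that vary with $\delta$. $\square$

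## 5 Conclusion

With functional data, the ability of a prior to regularize is limited by the model. In mildly ill-posed problems, density of $\mathcal S$ is necessary and sufficient for the existence of a continuous Bayes estimator with the minimax rate on a given ellipsoid. This condition fails for generic noise covariances and in simple econometric examples.

We leave open whether density of $\mathcal S$ alone suffices for the adaptive statement in Theorem 3(iii). We have also not quantified the modulus of continuity of the estimators in that theorem.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1 and Corollary 1

Fix a unit vector $v\perp\mathcal S$. The orthogonal complement of $\{(K^*w,\Sigma w):w\in\mathcal Y\}$ in $\mathcal X\times\mathcal Y$ is $\{(x,u):Kx+\Sigma u=0\}$. Every such pair has $x\in\mathcal S$, so it is orthogonal to $(v,0)$. Hence there are $w_k\in\mathcal Y$ with

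$$v_k:=K^*w_k\to v,\qquad h_k:=\delta\Sigma w_k\to0 .$$

By Lemma 1, translation by $th_k$ preserves null sets. So for almost every $y\in O$, and simultaneously for all positive integers $t$ and $k$, two statements hold. First, formula (8) is valid with $w=tw_k$. Second, the hypothesis of the theorem is valid at $y+th_k$ whenever that point lies in $O$.

Fix such a $y$, fix $t$, and take $k$ so large that $y+th_k\in O$. By (8),

$$\Big(\int e^{t\langle v_k,x\rangle}\mu^y(dx)\Big)^{-1}=\int e^{-t\langle v_k,x\rangle}\mu^{y+th_k}(dx)\ge\eta\,e^{-t\langle v_k,c\rangle-tr\|v_k\|}.$$

In case (b) the inequality follows by restricting the integral to $B$. In case (a) it follows from Jensen's inequality, with $\eta=1$. Letting $k\to\infty$, Fatou's lemma gives

$$\int e^{t(\langle v,x-c\rangle-r)}\mu^y(dx)\le\eta^{-1}.$$

Since $t$ is arbitrary, the half-space $E=\{x:\langle v,x-c\rangle>r\}$ has $\mu^y(E)=0$. Integrating over $y\in O$ gives $\int_EP^x(O)\,\mu(dx)=0$. As $P^x(O)>0$ for every $x$, we obtain $\mu(E)=0$. Letting $v$ range over a countable dense subset of the unit sphere of $\mathcal S^\perp$ proves the theorem.

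If $m$ is continuous at $y_0$, then (a) holds near $y_0$ with $c=m(y_0)$ and any $r>0$. If $\mu^y$ is weakly continuous at $y_0$, take $c$ in the support of $\mu^{y_0}$. The mass of an open ball is weakly lower semicontinuous, so (b) holds near $y_0$ for any $r>0$. Letting $r\to0$ proves (i). For (ii), if $\mathcal S$ is not dense, then $\{x:\operatorname{dist}(x-c,\mathcal S)\le r\}$ is a proper closed set and cannot carry a prior with full support. $\square$

### A.2 Proof of Proposition 1

Under A.2, $T$ is compact and injective. The sets

$$C_k=\{\Sigma^{1/2}u:\|u\|\le k,\ \|\Sigma^{1/2}u\|=1\},\qquad C_k'=\{Tx:\|x\|\le k\}$$

are compact, so $\mathcal H_k=\{H\in\mathcal H:(I+H)C_k\cap C_k'\ne\emptyset\}$ is closed in $\mathcal H$. The equation $Kx=\Sigma_Hu$ is equivalent to $Tx=(I+H)\Sigma^{1/2}u$. Thus $\mathcal S\ne\{0\}$ exactly when $H\in\bigcup_k\mathcal H_k$. By Baire's theorem it suffices to show that each $\mathcal H_k$ has empty interior.

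Let $(e_j)$ be an orthonormal basis of $\mathcal Y$. Choose $d$ so that the projection $P$ on $e_1,\dots,e_d$ satisfies $\|Pg\|\ge1/2$ on $C_k$. For $i\ge d$, put $V_ie_j=e_{i+j}$ if $j\le d$, and $V_ie_j=0$ otherwise. Then $V_i^*V_i=P$ and $V_i^*V_i^*=0$. Moreover, $V_i^*\to0$ uniformly on compact sets as $i\to\infty$.

Given $H\in\mathcal H$ and a small $\epsilon>0$, put $H_i=H+\epsilon(V_i+V_i^*)$. This is within $2\epsilon\sqrt d$ of $H$. If $(I+H_i)g=g'$ with $g\in C_k$ and $g'\in C_k'$, applying $V_i^*$ gives

$$\epsilon/2\le\|V_i^*(g'-(I+H)g)\|.$$

This is impossible for large $i$, so $H_i\notin\mathcal H_k$. $\square$

### A.3 Proof of Theorem 2

We may take $x_0=0$. Put $G=\alpha\Sigma+K\Omega_0K^*$, which is injective with dense range.

*Step 1.* We first derive the known criterion, which does not use compactness. If a bounded operator $A$ satisfies

$$AG=\Omega_0K^*,\tag{5}$$

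then $x-Ay$ is uncorrelated with $y$, so $m(y)=Ay$.

Conversely, multiplying the joint law of $(x,y)$ by a normalized $\exp(\frac\alpha\delta\langle w,y\rangle)$ translates it by $(\Omega_0K^*w,Gw)$. It also leaves the conditional law of $x$ given $y$ unchanged. Hence $m(y+Gw)=m(y)+\Omega_0K^*w$ almost everywhere. If $\|m\|\le M$ almost everywhere on a ball of radius $2\epsilon$, it follows that $\|\Omega_0K^*w\|\le2M$ whenever $\|Gw\|\le\epsilon$. So (5) has a bounded solution.

*Step 2.* Suppose that (5) holds with $A$ bounded. Taking adjoints,

$$\alpha\Sigma A^*=K\Omega_0(I-K^*A^*).$$

If $v=K^*A^*v$, then $\Sigma A^*v=0$, so $A^*v=0$ and $v=0$. Since $K^*A^*$ is compact, $I-K^*A^*$ is invertible by the Fredholm alternative. Therefore $\mathcal R(K\Omega_0)\subset\mathcal R(\Sigma)$.

Conversely, this inclusion and the closed graph theorem make $C$ bounded, and $G=\Sigma(\alpha I+CK^*)$. The second factor is injective, hence invertible by the Fredholm alternative. Then $A^*=(\alpha I+CK^*)^{-1}C$ satisfies $GA^*=K\Omega_0$, which is (5). $\square$

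### A.4 Proof of Proposition 2

If $\mathcal A=(0,\infty)$, take $\Sigma=\Omega_0$. Otherwise choose a sequence $(\alpha_k)$ in $\mathcal F=(0,\infty)\setminus\mathcal A$ that has every point of $\mathcal F$ as a subsequential limit. The construction uses the approximate eigenvectors of triangular Toeplitz matrices, as in Reichel and Trefethen (1992).

Let $J_k$ be the $k\times k$ matrix with diagonal $(j/k^2)_{j\le k}$, superdiagonal entries $1-1/k$, and zeros elsewhere. It has norm at most $1$ and distinct real eigenvalues. Hence $M_k=\alpha_ke^{\pi J_k}$ equals $R_kD_kR_k^{-1}$, with $R_k$ real and $D_k$ positive diagonal.

Let $\Sigma$ and $\Omega_0$ be block diagonal, with blocks $\epsilon_kR_kR_k^*$ and $\epsilon_kR_kD_kR_k^*$. Choose $\epsilon_k>0$ so small that both are trace-class. The blocks of $A$ in (5) are $I-\alpha(\alpha I+M_k)^{-1}$. By Step 1 above, the prior is regularizing exactly when $\sup_k\|(\alpha I+M_k)^{-1}\|<\infty$.

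On the closed unit disc, the only negative value of $e^{\pi z}$ is $-1$. So for $\alpha\in\mathcal A$, the quantity $|\alpha+\alpha'e^{\pi z}|$ is bounded away from zero over $\alpha'\in\mathcal F$ and $|z|\le1$. Von Neumann's inequality, $\|f(J_k)\|\le\max_{|z|\le1}|f(z)|$ for $f$ analytic near the disc, shows that the supremum is finite.

For $\alpha\in\mathcal F$, use the complex unit vectors $u_k=k^{-1/2}(\mathrm i,\mathrm i^2,\dots,\mathrm i^k)$. They satisfy $(J_k-\mathrm iI)u_k\to0$, and the exponential series then gives $(e^{\pi J_k}+I)u_k\to0$. Along a subsequence with $\alpha_k\to\alpha$ we obtain $(\alpha I+M_k)u_k\to0$, so the supremum is infinite. $\square$

### A.5 Proof of Theorem 3

*(i)* Take a unit vector $v\perp\mathcal S$. By Corollary 1, $\langle m(y),v\rangle$ is almost surely constant. Choose $x\in\mathcal X_\beta(\Gamma)$ with $\langle x,v\rangle\ne0$. At one of $x_*=\pm x$, the risk is at least $\langle x,v\rangle^2$.

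For (ii) and (iii) we use the priors (9) of Appendix C, with the notation $z_\omega$, $\pi_\omega$ and $q_\omega$ introduced there. They are regularizing at every $\delta$ by Lemma 2. Put $J=\lceil\delta^{-1/(2\beta+2a+1)}\rceil$. We repeatedly use

$$\|z\|\le N^a\|z\|_{-a}+\|z_{>N}\|,\qquad N>0.\tag{6}$$

*(ii) Construction.* After rescaling $K$, we may take $\Gamma=1$. Write $B=\mathcal X_\beta(1)$ and $\vartheta=\beta/(\beta+a)$. By (6) with $N=\|x-x'\|_{-a}^{-1/(\beta+a)}$, we have $\|x-x'\|\le7\|x-x'\|_{-a}^\vartheta$ for $x,x'\in3B$.

An ellipsoid with semi-axes of order $j^{-\gamma}$ has $\epsilon$-entropy $\mathcal O(\epsilon^{-1/\gamma})$ (Kolmogorov and Tikhomirov, 1961). So for $l\ge1$, the set $3B$ contains a $2^{-l(\beta+a)}$-net in $\|\cdot\|_{-a}$ of log-cardinality $\mathcal O(2^l)$. Using density, move each point of the net into $\mathcal S$ by at most $2^{-l(\beta+a)}$ in $\|\cdot\|$. Call the resulting set $\mathcal M_l$, and put $\mathcal M_0=\{0\}$. For $l\geq 1$, every $x\in3B$ then has some $z\in\mathcal M_l$ with

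$$\|z-x\|_{-a}\le2\cdot2^{-l(\beta+a)},\qquad\|z-x\|\le8\cdot2^{-l\beta}.$$

Consequently each point of $\mathcal M_l$ can be assigned a parent in $\mathcal M_{l-1}$ at distance $\mathcal O(2^{-l\beta})$. Let $D_l$ consist of the differences between these points and their parents. Put $\pi_l=e^{-\kappa2^l}$, with $\kappa$ so large that $\sum_l|D_l|\pi_l^{1/4}<\infty$. All these factors are small in the sense of Appendix C. By telescoping, each $z\in\mathcal M_l$ equals some $z_\omega$ with $\pi_\omega\ge e^{-2\kappa2^l}$.

Let $d(z)$ and $d_a(z)$ be the distances from $z$ to $B$ in $\|\cdot\|$ and $\|\cdot\|_{-a}$. Take

$$F(z)=\min\big\{1,\ (8d_a(z)^\vartheta-d(z))_+\big\}.$$

*Stability.* Let $F(z)>0$, $x_*\in B$ and $t=\|z-x_*\|_{-a}$. Then $d(z)\le8t^\vartheta$. Applying (6) with $N=t^{-1/(\beta+a)}$ gives

$$\|z-x_*\|\le N^at+d(z)+2N^{-\beta}\le11t^\vartheta .$$

Thus $\|z_\omega-x_*\|^2\lesssim(\delta q_\omega)^\vartheta$ for every configuration of positive prior mass.

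*A configuration with small cost.* Let $x'=x_*\pm2J^{-\beta}\psi_J\in3B$, with the sign chosen so that $|x_J'|\ge2J^{-\beta}$. Every point of $B$ has $J$th coordinate at most $J^{-\beta}$ in absolute value, so $d_a(x')\ge J^{-\beta-a}$. For a suitable $l$ with $2^l\asymp J$, there is $z\in\mathcal M_l$ such that

$$\|z-x'\|_{-a}\le\tfrac12J^{-\beta-a},\qquad\|z-x'\|\le J^{-\beta}.$$

Then $d_a(z)\ge\frac12J^{-\beta-a}$ and $d(z)\le3J^{-\beta}$, so $F(z)\ge J^{-\beta}$. Also $\|z-x_*\|_{-a}\le3J^{-\beta-a}$. The corresponding configuration has $q_\omega\lesssim J$. By Lemma 3, the left side of (3) is $\mathcal O((\delta J)^\vartheta)=\mathcal O(J^{-2\beta})$.

*(iii) Construction.* For $k\ge1$, let $\mathcal M_k$ be a $\frac12$-net of the unit ball of $\operatorname{span}\{\psi_j:2^{k-1}\le j<2^k\}$. Choose it inside that ball, with at most $5^{2^{k-1}}$ points. For $g=(k,i)$ with $i\in\mathbb Z$, put $D_g=2^{-i}\mathcal M_k$, and take $F=1$. Declare $g$ small if $2^{-i}\le k^{-2}$, and rare otherwise. Set

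$$-\log\pi_g=8\cdot2^k+|i|+(b_g+r_g^2)^2\,\mathbf 1\{g\text{ is rare}\}.$$

The conditions of Appendix C hold. Indeed, the radii of the small factors sum to at most $\sum_k2k^{-2}$, and $Ru-u^2\le R^2/4$ for all $u$.

*A configuration with small cost.* Let $2^l\asymp J$ and $i_k=\lfloor(k-1)\beta-\frac12\log_2\Gamma\rfloor$. The $k$th block of $x_*$ has norm at most $2^{-i_k}$. By successive approximation, a sum of one vector from each $D_{(k,i)}$, $i_k\le i<i_k+n_k$, is within $2^{-i_k-n_k}$ of that block.

Do this for $k\le l$, with $n_k=\lceil(\beta+a+1)(l-k)\rceil$. The resulting configuration satisfies

$$\|z_\omega-x_*\|_{-a}\lesssim\sum_{k\le l}2^{-l(\beta+a)}2^{-(l-k)}+2^{-l(\beta+a)}\lesssim J^{-\beta-a}.$$

The rare factors with $i\ge i_k$ form a finite set that depends only on $(\beta,\Gamma)$. Hence

$$-\log\pi_\omega\lesssim1+\sum_{k\le l}n_k(2^k+l)\lesssim J,$$

and so $q_\omega\lesssim J$.

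*Risk.* For any configuration, $z_\omega$ involves only frequencies below $-\log\pi_\omega\le q_\omega$. Applying (6) with $N=q_\omega+J$ gives

$$\|z_\omega-x_*\|^2\lesssim\delta(q_\omega+J)^{2a+1}+J^{-2\beta}.$$

Lemma 3 now yields (3). $\square$

## B Proofs for Section 4

### B.1 Preliminaries

Under $P^{x_*}$ we have $\zeta_j=\theta_j+\xi_j$, where $\theta_j=j^{-a}x_{*j}/\sqrt\delta$ and the $\xi_j$ are independent standard normal variables. The variable $\Xi=\sup_kk^{-1}\sum_{j\le k}\xi_j^2$ is almost surely finite. Since $\phi_j(N)$ decreases in $j$, summation by parts and comparison with integrals give, for all $N>0$,

$$\sum_j\phi_j(N)\xi_j^2\le C\,\Xi N,\qquad0\le\Delta(N)\le CN.\tag{7}$$

The same argument and the strong law of large numbers show that, $P^0$-almost surely as $N\to\infty$,

$$\frac{\ell_y(N)}N\to\frac12\int_0^\infty\Big\{\frac1{1+u^p}-\log(1+u^{-p})\Big\}du<0 .$$

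So the EB maximum is attained for a gamma hyperprior.

To treat both estimators together, define $\mathsf Z_I(f)=\sup_{N\in I}\nu(N^{-p})e^{f(N)}$ for EB, and $\mathsf Z_I(f)=\int_Ie^f\,d\nu$ for HB. We omit $I$ when it is $(0,\infty)$. In both cases $\mathsf Z_I$ is subadditive in $I$, and

$$\rho_y(I)\le\frac{\mathsf Z_I(\ell_y)}{\mathsf Z(\ell_y)},\qquad\log\mathsf Z(\ell_{y'})\le\log\mathsf Z(\ell_y)+\int(\ell_{y'}-\ell_y)\,d\rho_{y'} .\tag{$*$}$$

The second inequality follows from the definition of the maximizer for EB, and from Jensen's inequality for HB.

Translation by a multiple of $\varphi_J$ preserves null sets. Below, we may therefore choose $y$ so that neither $y$ nor any of countably many given translates is exceptional.

### B.2 Proof of Theorem 4

*(i)* Suppose that $c_0>p$. Then $y^J=y+\sqrt{2\delta}\,J^{(p-c_0)/2}\varphi_J$ converges to $y$. For almost every $y$ we have $y_1\ne0$ and $\zeta_J=o(J^{p/2})$, so that

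$$\ell_{y^J}=\ell_y+t_J\phi_J,\qquad t_J\sim J^p .$$

Choose $N_1$ so that $N\wedge N_1$ is not $\nu$-almost surely constant.

Reweighting a law by a nondecreasing function cannot decrease the mean of an increasing function. Hence $\bar\phi_1(y^J)$ is at least the mean of $\phi_1$ under $\rho_y$ reweighted by $\exp(t_J\phi_J(N\wedge N_1))$. By dominated convergence, this tends to the mean of $\phi_1$ under $\rho_y$ reweighted by $\exp((N\wedge N_1)^p)$.

That limit is strictly larger than $\bar\phi_1(y)$, because $\phi_1$ is strictly increasing and the weight is nondecreasing and not constant. So the first coordinate of $\hat x(y^J)$ does not converge to that of $\hat x(y)$, and no version is continuous.

*(ii)* Let $\|\hat x\|\le M$ almost everywhere on a ball of radius $2\epsilon$. Take $y$ in the concentric ball of radius $\epsilon$, and put $y^J=y+\epsilon\varphi_J$. Since $y_J\to0$,

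$$\ell_{y^J}=\ell_y+t_J\phi_J,\qquad t_J\sim\frac{\epsilon^2J^{c_0}}{2\delta},\qquad\bar\phi_J(y^J)\le\frac M{J^{a_0}|y_J+\epsilon|}\to0 .$$

By $(*)$, $\log\mathsf Z(\ell_{y^J})\le o(J^{c_0})$.

On $[J,2J]$ we have $\phi_J\ge\frac12$ and, by (7), $\ell_y\ge-CJ$. Therefore

$$\log\mathsf Z(\ell_{y^J})\ge\tfrac12t_J-CJ+\log\bar\nu(J).$$

As $c_0>1$, these two bounds give (4). For a gamma hyperprior, $\bar\nu(J)$ is bounded below by a negative power of $J$ for large $J$, so (4) fails.

*(iii)* Let $J$ be the least integer with $\Gamma J^{-2\beta-2a}/\delta\le\frac c2J^{c_0}$. Then $J\asymp\delta^{-1/(2\beta+2a_0)}$. Take $x_*=\Gamma^{1/2}J^{-\beta}\psi_J$, so that $\theta_J^2\le\frac c2J^{c_0}$ and $\theta_J\to\infty$.

By (7), $\ell_y(N)\le\theta_J^2+C\Xi N$. With (4), this gives

$$\mathsf Z_{[J,\infty)}(\ell_y)\le\sum_{i\ge0}\exp\Big(\tfrac c2J^{c_0}+C\,\Xi\,2^{i+1}J-c(2^iJ)^{c_0}\Big)\to0$$

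in probability. Meanwhile $\mathsf Z(\ell_y)\ge\mathsf Z(-\Delta/2)$, which is a positive constant. Thus $\rho_y([J,\infty))\to0$ in probability by $(*)$, and $\bar\phi_J\le\frac12+o_P(1)$.

The $J$th coordinate of $\hat x$ is $\bar\phi_J(1+\xi_J/\theta_J)x_{*J}$. Hence $\|\hat x-x_*\|\ge\frac13\Gamma^{1/2}J^{-\beta}$ with probability tending to one.

*(iv) Stability.* Since $p\ge c_0$ and $p>2a$, we have $p\ge a_0$. Thus $\phi_j(N)j^{c_0}\le N^{c_0}$ and $\|\hat x_N\|\le N^{a_0}\|y\|$. In particular, $\ell_y(N)$ is finite and jointly continuous.

Fix $y^0\in\mathcal Y$. By dominated convergence, $\sum_j\phi_j(N)j^{c_0}(y_j^0)^2=o(N^{c_0})$ as $N\to\infty$. Consequently, on the ball $\|y-y^0\|\le\sqrt\delta/2$,

$$\ell_y(N)\le\frac1\delta\sum_j\phi_j(N)j^{c_0}(y_j^0)^2+\tfrac14N^{c_0}\le\tfrac12N^{c_0}+C(y^0,\delta).$$

Since $\nu\propto e^{-N^{c_0}-\alpha}$, dominated convergence makes the HB estimator continuous. The EB maximizers exist, and their values of $N$ are bounded on this ball. So the EB estimator is locally bounded.

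*Rate.* Put

$$N_*=\delta^{-1/(2\beta+2a_0)},\qquad R=N_*^{c_0},\qquad\mathcal B(N)=\sum_j(1-\phi_j(N))\theta_j^2 .$$

As $\beta\le s$, we have $1-\phi_j(N)\le(j/N)^{2\beta+2a}$. Hence $\mathcal B(N)\le\Gamma R$ for $N\ge N_*$. Also $\sum_{j>N_*}\theta_j^2\le\Gamma R$.

Up to a term that does not depend on $N$, $\ell_y$ equals

$$\tilde\ell=-\tfrac12\mathcal B-\sum_j(1-\phi_j)\theta_j\xi_j+\tfrac12\sum_j\phi_j\xi_j^2-\tfrac12\Delta .$$

In the cross term, the indices $j\le N_*$ contribute at most $\frac14\mathcal B+\Xi N_*$ in absolute value. By summation by parts, the other indices contribute at most $2\sup_k|\sum_{N_*<j\le k}\theta_j\xi_j|$. This is $\mathcal O_P(R^{1/2})$ by Kolmogorov's maximal inequality. Together with (7), we obtain

$$|\tilde\ell(N)+\tfrac12\mathcal B(N)|\le\tfrac14\mathcal B(N)+Q(N+R)\quad\text{for all }N>0,$$

where $Q=\mathcal O_P(1)$ uniformly in $x_*$ and $\delta\le1$.

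Work on the event $\{Q+\Xi\le M\}$, and let constants depend on $M$. Restricting to $[N_*,2N_*]$ gives $\mathsf Z(\tilde\ell)\ge e^{-CR}$. Put $u(N)=(\mathcal B(N)+N^{c_0})/R$. Because $c_0>1$,

$$\tilde\ell(N)-N^{c_0}\le-\tfrac14Ru(N)+CR .$$

The remaining factor $e^{-\alpha}$ of $\nu$ is bounded and integrable. So $(*)$ gives $\rho_y(u>t)\le e^{(C-t/4)R}$, and every moment of $u$ under $\rho_y$ is bounded.

Finally, $\phi_j^2j^{2a}\le N^{2a}\phi_j$ and $\delta N_*^{2a}R=N_*^{-2\beta}$. Splitting the bias at $N_*$ and using (7),

$$\|\hat x_N-x_*\|^2\lesssim\delta N_*^{2a}\mathcal B(N)+N_*^{-2\beta}+\delta N^{2a+1}\lesssim(1+u(N))^{2a+1}N_*^{-2\beta}.$$

Integrating against $\rho_y$ completes the proof. $\square$

## C Technical Lemmas

**Lemma 1.** *Let $\mu$ be any prior, let $w\in\mathcal Y$, and put $h=\delta\Sigma w$. Translation by $h$ preserves the null sets of the marginal law of $y$. For almost every $y$,*

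$$\mu^{y+h}(dx)=\frac{e^{\langle K^*w,x\rangle}\mu^y(dx)}{\int e^{\langle K^*w,x'\rangle}\mu^y(dx')},\tag{8}$$

*and the denominator is finite.*

*Proof.* By the Cameron–Martin formula, the law of $(x,y-h)$ has density

$$\exp\big(\langle K^*w,x\rangle-\langle w,y\rangle-\tfrac12\langle w,h\rangle\big)$$

with respect to the law of $(x,y)$. This density is positive, which proves the first claim. Under the law of $(x,y-h)$, the conditional distribution of $x$, given that the second coordinate equals $y$, is $\mu^{y+h}$. Computing the same conditional distribution from the density gives (8). $\square$

For the last two lemmas, assume A.1. Let $(D_g)$ be a countable family of finite subsets of $\mathcal S$, called *factors*. Give them weights $\pi_g\in(0,1]$ with $\sum_g|D_g|\pi_g^{1/4}<\infty$, and put

$$r_g=\max_{e\in D_g}\|e\|,\qquad b_g=\max_{e\in D_g}\|\Sigma^{-1}Ke\|.$$

Suppose that the factors are divided into *small* and *rare* ones, in such a way that

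$$\sum_{g\text{ small}}r_g<\infty,\qquad\sum_{g\text{ rare}}|D_g|\pi_g\,e^{R(b_g+r_g^2)}<\infty\quad\text{for every }R>0.$$

A *configuration* $\omega$ chooses one vector from each of finitely many factors. Let $z_\omega$ be the sum of the chosen vectors, and let $\pi_\omega$ be the product of the weights of the factors used. Then

$$\sum_\omega\pi_\omega^{1/4}=\prod_g\big(1+|D_g|\pi_g^{1/4}\big)<\infty .$$

Let $F:\mathcal X\to[0,1]$ be continuous and positive at some $z_\omega$. The prior $\mu$ is the law of $z_\omega$ when

$$\mathbb P(\omega)\propto\pi_\omega F(z_\omega).\tag{9}$$

Priors on nets go back at least to Ghosal *et al.* (2000). Here the product structure is what gives continuity.

**Lemma 2.** *The prior (9) has a finite first moment and is regularizing at every $\delta$.*

*Proof.* For $y\in\mathcal Y$, let $X_g^y$ be independent random vectors drawn as follows. With weight $1$, no vector is chosen and $X_g^y=0$. With weight $\pi_g\exp(\langle\Sigma^{-1}Ke,y\rangle/\delta)$, the vector $e\in D_g$ is chosen. The weights are normalized separately for each $g$. Then

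$$\mathbf E\|X_g^y\|\le r_g\min\big\{1,\ |D_g|\pi_ge^{b_g\|y\|/\delta}\big\},$$

so $\sum_g\mathbf E\|X_g^y\|$ converges uniformly on bounded sets of $y$.

Let $\lambda^y$ be the law of $\sum_gX_g^y$. Finite partial sums have a fixed finite support and weights that are continuous in $y$. Hence $y\mapsto\lambda^y$ is continuous in the Wasserstein-1 distance. Every $z_\omega$ lies in the support of $\lambda^y$, because each finite pattern of choices has positive probability and remote tails are small.

Put $\Phi(z)=F(z)e^{-\|Tz\|^2/(2\delta)}$, which is bounded and continuous. The map

$$\tilde m(y)=\frac{\int z\,\Phi(z)\,\lambda^y(dz)}{\int\Phi(z)\,\lambda^y(dz)}$$

therefore has a positive denominator and is continuous on $\mathcal Y$.

It remains to identify $\tilde m$. The sum of the unnormalized weights of all vectors in all factors has $P^0$-expectation at most

$$\sum_g|D_g|\pi_g\exp\big(\|T\|^2r_g^2/(2\delta)\big)<\infty .$$

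So for almost every $y$, the Borel–Cantelli lemma shows that only finitely many vectors are chosen. The configuration $\omega$ then has probability proportional to $\pi_\omega\exp(\langle\Sigma^{-1}Kz_\omega,y\rangle/\delta)$. Multiplying by $\Phi(z_\omega)$ gives the prior weight times $dP^{z_\omega}/dP^0(y)$. Thus $\tilde m$ is a version of the posterior mean.

Finally, $\mu\propto F\lambda^0$ has a finite first moment. $\square$

The next bound is the standard square-root argument for discrete priors, as in Barron and Cover (1991) and Walker *et al.* (2007). For a configuration of positive prior mass, define its cost by

$$q_\omega=\|T(z_\omega-x_*)\|^2/\delta-\log\big(\pi_\omega F(z_\omega)\big).$$

**Lemma 3.** *Suppose that $q_{\omega_0}\le q$ for some $\omega_0$ and some $q\ge1$. Then for every $r>0$,*

$$\mathbf E_{x_*}\sum_\omega q_\omega^r\,\mathbb P(\omega\mid y)\le Cq^r,$$

*where $C$ depends only on $r$ and on $\sum_\omega\pi_\omega^{1/4}$.*

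*Proof.* Put $f=T(z_\omega-x_*)/\sqrt\delta$ and $f_0=T(z_{\omega_0}-x_*)/\sqrt\delta$. The posterior probability of $\omega$ is at most $1$ and at most its posterior odds against $\omega_0$. It is therefore at most the square root of those odds. The square root of the likelihood ratio has expectation

$$\exp\big(\tfrac18\|f-f_0\|^2-\tfrac14\|f\|^2+\tfrac14\|f_0\|^2\big)\le\exp\big(-\tfrac1{16}\|f\|^2+\tfrac58\|f_0\|^2\big).$$

Hence $\mathbf E_{x_*}\mathbb P(\omega\mid y)\le\pi_\omega^{1/4}e^{q-q_\omega/16}$. Summing over $\omega$ gives $\mathbf E_{x_*}\mathbb P(q_\omega>t\mid y)\le Ce^{q-t/16}$. Integrating this tail bound over $t\geq 32q$ proves the lemma. $\square$
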